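# Mixing Generalized Iterative Scaling with Information Projections: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized optimal transport with affine constraints asks for the Kullback–Leibler projection of a positive vector onto an intersection of affine subsets of the probability simplex. Von Lindheim and Steidl showed that this projection is the limit of a cyclic scheme that treats each set either by an exact projection or by one step of generalized iterative scaling (GIS). Their proof lifts the scheme to a product space and invokes Csiszár's theorem on iterated information projections. We give a short direct proof from the inequality of arithmetic and geometric means and the Bolzano–Weierstrass theorem. One convergence argument is used twice. Applied to GIS for a single set, it shows that an exact projection has the only property of a GIS step that the argument needs. Applied again, it gives the theorem. No fact about information projections is assumed, and no strictly positive feasible point is required.

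## 1 Introduction

Entropic regularization turns a discrete optimal transport (OT) problem into an information projection problem
$$\min_{x\in\mathcal C}\mathrm{KL}(x,q),\qquad \mathcal C=\mathcal C^1\cap\dots\cap\mathcal C^n, \tag{1.1}$$
where $q$ is the Gibbs kernel and the sets $\mathcal C^k$ are affine. For marginal constraints, projecting onto one set is a scaling, and cycling through the sets gives the Sinkhorn algorithm and its relatives [2]. For moment or martingale constraints there is in general no such formula, but a step of generalized iterative scaling (GIS) [8] is still explicit. Von Lindheim and Steidl [12, Thm. 3.1] proved that the cyclic method still converges to the solution of (1.1) when any of the projections are replaced by single GIS steps. See [11] for a recent discussion of this result in copula modeling.

The two extreme cases are classical, and they have different proofs. For exact projections only, the result is due to Csiszár [6, Thm. 3.2]. It rests on the Pythagorean identity for information projections and on Pinsker's inequality, which keeps consecutive iterates close. For GIS steps only, it goes back to Darroch and Ratcliff [8] and, under the names SMART and RBI-SMART, to Byrne [3, 4]. Csiszár [7] reduced GIS to exact projections in a larger space. The proof in [12] extends this reduction to the mixed scheme, using arrays with $n+1$ indices, and then applies [6, Thm. 3.2].

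We reduce in the opposite direction, from projections to GIS. A GIS step lowers the divergence from *every* point of its constraint set by the *same* amount, and this amount is at least the constraint violation. We call such a step uniform. Two observations then give the theorem.

1. Every cyclic sequence of uniform steps converges to the solution. No estimate on the distance between consecutive iterates and no continuity of the steps is needed.
2. By the first observation with $n=1$, an exact projection is a limit of GIS steps. It is therefore a uniform step itself.

Much of the material is known. The computation in Lemma 3.2 belongs to the classical analysis of GIS and SMART [8, 3, 4]. So does the plan of telescoping it and inserting a cluster point, and Byrne's proofs are the closest to ours. Bounding the progress from below by a function that vanishes only at feasible points is the auxiliary function method of [9]. Carrying a cluster point from one set to the next by Fejér monotonicity is familiar from paracontractions and random projections [10, 5, 1]. The view of a projection as an infinite inner GIS loop appears in [12, Sec. 3.3], as an algorithm to be improved upon.

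Our contribution is to use that inner loop in the proof, together with a condition on the steps that survives its limit. This removes the lifting and Csiszár's theorem. It also removes what a direct merger of the two classical proofs would still need, namely a separate variational proof of the Pythagorean identity, with its discussion of supports, and Pinsker's inequality.

Section 2 records two elementary properties of the divergence. Section 3 contains the algorithm and the complete proof. Section 4 gives an example from OT, and Section 5 concludes.

## 2 Preliminaries and Notation

### 2.1 Notation

For $p\in\mathbb R^M_{\ge0}$, let $|p|:=\sum_j p_j$, and let $\Delta_M:=\{p\in\mathbb R^M_{\ge0}:|p|=1\}$. We write $x\ll p$ if $p_j=0$ implies $x_j=0$. We call $p\in\mathbb R^M_{\ge0}$ *admissible* for a set $\mathcal D\subset\Delta_M$ if $x\ll p$ for some $x\in\mathcal D$. A positive vector is admissible for every nonempty $\mathcal D$.

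### 2.2 Kullback–Leibler Divergence

For $x,p\in\mathbb R^M_{\ge0}$, set
$$\mathrm{KL}(x,p):=\sum_{j=1}^M\Big(x_j\log\frac{x_j}{p_j}-x_j+p_j\Big).$$
The $j$-th term is read as $p_j$ if $x_j=0$, and as $\infty$ if $x_j>0=p_j$. Thus $\mathrm{KL}(x,p)$ is finite exactly when $x\ll p$.

As a function of $p_j$, the $j$-th term is continuous with values in $[0,\infty]$. It decreases strictly to $0$ on $[0,x_j]$ and increases strictly to $\infty$ on $[x_j,\infty)$. Hence, for every fixed $x$:

- **(K1)** The map $\mathrm{KL}(x,\cdot)\colon\mathbb R^M_{\ge0}\to[0,\infty]$ is continuous, vanishes exactly at $x$, and has bounded sublevel sets.
- **(K2)** We have $\mathrm{KL}(x,p^{(k)})\to0$ if and only if $p^{(k)}\to x$.

If $\mathrm{KL}(\cdot,p)$ has a unique minimizer on $\mathcal D$, we denote it by $P^{\mathrm{KL}}_{\mathcal D}(p)$. Existence and uniqueness will come out of the proof wherever we need them.

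## 3 Information Projection onto Affine Subspaces

For $A\in\mathbb R^{m\times M}$ and $b\in\mathbb R^m$, let $\mathcal C(A,b):=\{x\in\Delta_M:Ax=b\}$. As in [12], all systems are *normalized*:
$$A\ge0,\qquad \sum_{i=1}^mA_{ij}=1\ \text{ for all } j,\qquad b\in\Delta_m. \tag{3.1}$$
This can always be arranged without changing the set. Add a large constant to all entries of $A$ and $b$, divide both by a large number, and append the row that brings all column sums up to one. Under (3.1) we have $|Ap|=|p|$ for $p\ge0$, so
$$\mathcal C(A,b)=\{x\in\mathbb R^M_{\ge0}:Ax=b\}. \tag{3.2}$$

We consider (1.1) with $\mathcal C^k=\mathcal C(A^k,b^k)$ for $k=1,\dots,n$. The index of $\mathcal C^k$, $A^k$ and $b^k$ is read modulo $n$.

### 3.1 The Mixed Algorithm

Let $p$ be admissible for $\mathcal C(A,b)$. Since $x\ll p$ implies $Ax\ll Ap$, we have $b\ll Ap$. The GIS step is
$$G_{A,b}(p)_j:=p_j\prod_{i=1}^m r_i^{A_{ij}},\qquad r_i:=\frac{b_i}{(Ap)_i},$$
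with $0/0:=0$ and $0^0:=1$. The value given to $0/0$ is immaterial, because $(Ap)_i=0$ forces $A_{ij}p_j=0$ for all $j$. For positive $b$, the step multiplies $p$ entrywise by $\exp(A^{\mathrm T}\log(b/Ap))$.

**Algorithm 1** ([12, Alg. 1]). Given $q$ and $I_{\mathrm{GIS}}\subset\{1,\dots,n\}$, set $p^{(0)}:=q$ and, for $k=1,2,\dots$,
$$p^{(k)}:=\begin{cases}G_{A^k,b^k}(p^{(k-1)}),& k\in I_{\mathrm{GIS}}+n\mathbb N_0,\\[2pt] P^{\mathrm{KL}}_{\mathcal C^k}(p^{(k-1)}),&\text{otherwise.}\end{cases}$$

### 3.2 Uniform Steps

**Definition 3.1.** Let $p,p'\in\mathbb R^M_{\ge0}$. The step from $p$ to $p'$ is *uniform for $(A,b)$ with gain $d$* if $\mathrm{KL}(b,Ap)\le d<\infty$ and
$$\mathrm{KL}(x,p)=\mathrm{KL}(x,p')+d\qquad\text{for all }x\in\mathcal C(A,b). \tag{3.3}$$

The identity is meant in $[0,\infty]$. It shows that if $p$ is admissible for a subset of $\mathcal C(A,b)$, then so is $p'$.

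**Lemma 3.2.** *If $p$ is admissible for $\mathcal C(A,b)$, then the step from $p$ to $p':=G_{A,b}(p)$ is uniform for $(A,b)$ with gain $d=\mathrm{KL}(b,Ap)+1-|p'|$.*

*Proof.* The number $d$ is finite because $b\ll Ap$. The weighted inequality of arithmetic and geometric means gives
$$|p'|\le\sum_jp_j\sum_iA_{ij}r_i=\sum_ir_i(Ap)_i=|b|=1,$$
so $d\ge\mathrm{KL}(b,Ap)$.

Let $x\in\mathcal C(A,b)$. If $x\not\ll p$, then both sides of (3.3) are infinite, since $p'\ll p$. So let $x\ll p$. Whenever $A_{ij}x_j>0$, we have $b_i>0$ and hence $r_i>0$. Thus $x\ll p'$. Omitting terms with coefficient zero, we obtain
$$\begin{aligned}\mathrm{KL}(x,p)-\mathrm{KL}(x,p')&=\sum_{i,j}A_{ij}x_j\log r_i+|p|-|p'|\\&=\sum_ib_i\log r_i+|Ap|-|p'|=d.\qquad\square\end{aligned}$$

### 3.3 Convergence

**Proposition 3.3.** *Let $p^{(0)}$ be admissible for $\mathcal C$. For each $k\ge1$, let the step from $p^{(k-1)}$ to $p^{(k)}$ be uniform for $(A^k,b^k)$ with gain $d_k$. Then $\sum_kd_k<\infty$, and $p^{(k)}$ converges to a point $z\in\mathcal C$ with*
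$$\mathrm{KL}(x,p^{(0)})=\mathrm{KL}(x,z)+\sum_{k=1}^\infty d_k\qquad\text{for all }x\in\mathcal C. \tag{3.4}$$
*In particular, $P^{\mathrm{KL}}_{\mathcal C}(p^{(0)})$ exists and equals $z$.*

*Proof.* Applying (3.3) $k$ times gives
$$\mathrm{KL}(x,p^{(0)})=\mathrm{KL}(x,p^{(k)})+d_1+\dots+d_k\qquad\text{for all }x\in\mathcal C. \tag{3.5}$$
The left side is finite for some $x\in\mathcal C$. Hence $\sum_kd_k<\infty$, and the iterates are bounded by (K1). Choose multiples $k_1<k_2<\dots$ of $n$ such that $p^{(k_l)}$ converges to some $z\ge0$.

We follow $z$ through one cycle. Suppose that $p^{(k_l+s-1)}\to z$ as $l\to\infty$, which is true for $s=1$. By (K1),
$$\mathrm{KL}(b^s,A^sz)=\lim_{l\to\infty}\mathrm{KL}(b^s,A^sp^{(k_l+s-1)})\le\lim_{l\to\infty}d_{k_l+s}=0, \tag{3.6}$$
so $z\in\mathcal C^s$ by (3.2). We may therefore take $x=z$ in (3.3), and (K2) gives
$$\mathrm{KL}(z,p^{(k_l+s)})\le\mathrm{KL}(z,p^{(k_l+s-1)})\to0.$$
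Thus $p^{(k_l+s)}\to z$. Induction over $s=1,\dots,n$ shows that $z\in\mathcal C$.

By (3.3), the whole sequence $\mathrm{KL}(z,p^{(k)})$ is now nonincreasing. It tends to $0$ along $(k_l)$, so $p^{(k)}\to z$ by (K2). Letting $k\to\infty$ in (3.5) yields (3.4) by (K1). The right side of (3.4) is minimal exactly at $x=z$. $\square$

**Theorem 3.4** ([12, Thm. 3.1]). *Let $q\in\mathbb R^M_{>0}$, let $\mathcal C=\bigcap_{k=1}^n\mathcal C^k$ be nonempty, and let $I_{\mathrm{GIS}}\subset\{1,\dots,n\}$ be arbitrary. Then the iterates of Algorithm 1 are well defined, and*
$$\lim_{k\to\infty}p^{(k)}=P^{\mathrm{KL}}_{\mathcal C}(q)=\operatorname*{argmin}_{x\in\mathcal C}\mathrm{KL}(x,q).$$

The assumption $\mathcal C\ne\emptyset$ is implicit in [12], since the projection does not exist otherwise.

*Proof.* Let $p$ be admissible for a single set $\mathcal C(A,b)$, and iterate $G_{A,b}$ starting from $p$. By Lemma 3.2, all these steps are defined and uniform, so Proposition 3.3 applies with $n=1$. It shows that $z=P^{\mathrm{KL}}_{\mathcal C(A,b)}(p)$ exists. Moreover, (3.4) says that the step from $p$ to $z$ is uniform for $(A,b)$, because
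$$\mathrm{KL}(b,Ap)\le d_1\le\sum_kd_k<\infty.$$

Thus both kinds of step in Algorithm 1 are defined and uniform at admissible points. The vector $q$ is admissible for $\mathcal C$, and uniform steps preserve this property. So every step of the algorithm is defined and uniform, and Proposition 3.3 gives the claim. $\square$

**Remark 3.5.** The proof uses only that $q$ is admissible for $\mathcal C$, and the kind of step may be chosen anew at each visit to a set.

The cyclic order can also be dropped, provided that each set is visited infinitely often. Only the proof that a cluster point $z=\lim_lp^{(k_l)}$ lies in $\mathcal C$ changes. Suppose that $z\notin\mathcal C$, and let $t_l\ge k_l$ be the first index such that step $t_l+1$ uses a set not containing $z$. By (3.3),
$$\mathrm{KL}(z,p^{(t_l)})\le\mathrm{KL}(z,p^{(k_l)})\to0,$$
so $p^{(t_l)}\to z$. Along a subsequence, step $t_l+1$ always uses the same set $\mathcal C^s$. The argument in (3.6) then gives $z\in\mathcal C^s$, a contradiction.

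## 4 Application in Optimal Transport

We illustrate (3.4) with the moment-constrained problem of [12, Sec. 4.1]. Let $c\in\mathbb R^{M\times M}$, $\varepsilon>0$ and $\mu\in\Delta_M$, and let $(A,b)$ be normalized with $\mathcal C(A,b)\neq\emptyset$. Writing $\mathbf 1$ for the vector of ones, consider
$$V:=\min\Big\{\sum_{i,j}\big(c_{ij}\pi_{ij}+\varepsilon\pi_{ij}(\log\pi_{ij}-1)\big):\ \pi\ge0,\ \pi\mathbf 1=\mu,\ A\pi^{\mathrm T}\mathbf 1=b\Big\}.$$
With $K_{ij}:=\exp(-c_{ij}/\varepsilon)$, the objective equals $\varepsilon(\mathrm{KL}(\pi,K)-|K|)$. Both constraints are normalized systems in the entries of $\pi$, and $\mu\nu^{\mathrm T}$ is feasible for any $\nu\in\mathcal C(A,b)$.

Start from $K$ and alternate between the GIS steps for the two constraints, the first of which is the usual row scaling. By Theorem 3.4, the iterates converge to the optimal plan. By Lemma 3.2, the gain of a step from $\pi$ to $\pi'$ is
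$$\mathrm{KL}(\mu,\pi\mathbf 1)\qquad\text{or}\qquad\mathrm{KL}(b,A\pi^{\mathrm T}\mathbf 1)+1-|\pi'|,$$
respectively. Taking $x=z$ in (3.4) shows that the computable numbers $\varepsilon(d_1+\dots+d_k-|K|)$ increase to $V$. This holds even if the constraints force entries of the plan to vanish, as happens when a prescribed mean is an endpoint of the grid.

## 5 Conclusion

The convergence of the mixed algorithm follows from one computation for the GIS step and one compactness argument, used twice. Exact projections need no analysis of their own. Their existence and uniqueness are part of Proposition 3.3. Since $x=z$ in (3.4) gives $\sum_kd_k=\mathrm{KL}(z,q)$, that formula is the Pythagorean identity
$$\mathrm{KL}(x,q)=\mathrm{KL}(x,z)+\mathrm{KL}(z,q),\qquad x\in\mathcal C,\quad z=P^{\mathrm{KL}}_{\mathcal C}(q).$$
Csiszár's theorem on cyclic projections is the case $I_{\mathrm{GIS}}=\emptyset$. The results on which the earlier proof relies are thus consequences of the present one.
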